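# LINEAR FRACTIONAL PROGRAMMING: A SHORT CONVERGENCE PROOF FOR THE BICRITERIA METHOD

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Clímaco and Cardoso proved that their bicriteria algorithm minimizes, in finitely many steps, the ratio of a nonnegative affine function to a positive affine function over a polytope. We give a short, self-contained proof for the same algorithm under the same hypotheses. Finiteness holds because the trial parameters come from a finite set and neither loop can repeat one. The stopping rules and error bounds follow from the classical sign test and the fact that an inequality between affine functions holds on an interval if it holds at the endpoints.

## 1. Introduction

The purpose of this note is to simplify the proof of the convergence theorem of Clímaco and Cardoso [1, Theorem 5]. The theorem concerns the problem

$$\min\{f(x)=f_1(x)/f_2(x):x\in X\},\tag{$P_1$}$$

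where:

- $f_1$ and $f_2$ are affine functions on $\mathbb R^n$;
- $X=\{x\in\mathbb R^n: Mx=d,\ x\ge0\}$ is nonempty and compact;
- $f_1\ge0$ and $f_2>0$ on $X$.

We write $\alpha^*$ for the optimal value and $X^*$ for the set of optimal solutions, which is nonempty by compactness. To each real $\alpha$ corresponds the linear program

$$\hat h_\alpha=\min\{h_\alpha(x)=f_1(x)-\alpha f_2(x):x\in X\}.\tag{$P_\alpha$}$$

Solving it yields an optimal extreme point $\hat x_\alpha$, with ties broken arbitrarily.

The methods of Isbell and Marlow [2] and Dinkelbach [3] approach $\alpha^*$ from above through a sequence of such programs. Those of Ibaraki [4] and Pardalos and Phillips [5] enclose it from both sides. The method of [1] is also two-sided. It keeps two extreme points and tries the least of three numbers: their two ratios, and the slope of the segment joining their images in the $(f_2,f_1)$ plane. A close recent relative, due to Chen, Zheng and Xia [6, Section 2], uses the lesser of two ratios but not the slope. Their theorem gives convergence in the limit for that different iteration.

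The only earlier proof of the theorem of [1] known to us is the original one. It confines the image of the optimum to a rectangle in the $(f_2,f_1)$ plane, shows that each new image lies in this rectangle, and shows that the rectangle shrinks. Together with the justification of the stopping rules, this takes two auxiliary theorems and eight lemmas.

The proof below does not locate either the optimum or the new iterate in that plane. It rests on two observations. First, the new parameter lies strictly between the two current ones, and this already forces termination. Second, every stopping rule other than $\hat h_\alpha=0$, including the error test, is an instance of a single statement, Lemma 2.

The ingredients are classical, and all are proved here. Lemma 1 is due to Jagannathan [7] and Dinkelbach [3]. Lemma 2(a) is a form of the chord bound for the concave function $\alpha\mapsto\hat h_\alpha$, used in [4], [5] and [1, Section 3]. Lemma 2(b) reflects the familiar fact that the parameters for which a point is optimal form an interval, as in the method of Eisner and Severance [8]. Counting parameter values is the usual way to prove Dinkelbach's method finite on a finite set; see for instance [9, Corollary A.2]. Inequalities (2) and (3) occur in Lemma 4.2 of [1] and its proof, as a step towards the rectangles. Our contribution is to show that these facts suffice for the whole theorem.

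## 2. The bicriteria method and its convergence

We first give the two lemmas, then the algorithm and the theorem.

**Lemma 1**

*The number $\hat h_\alpha$ is positive, zero or negative according as $\alpha<\alpha^*$, $\alpha=\alpha^*$ or $\alpha>\alpha^*$. If it is zero, then $\hat x_\alpha\in X^*$.*

*Proof.* We have $h_\alpha=f_2\cdot(f-\alpha)$ with $f_2>0$. If $\alpha<\alpha^*$, this function is positive on $X$. If $\alpha=\alpha^*$, it is nonnegative on $X$ and vanishes exactly on $X^*$. If $\alpha>\alpha^*$, it is negative on $X^*$. □

**Lemma 2**

*Let $u\le\alpha^*\le v$.*

*(a) If $q>0$ and $p-tq\le\hat h_t$ for both $t=u$ and $t=v$, then $p/q\le\alpha^*$.*

*(b) A point $x$ that solves both $(P_u)$ and $(P_v)$ belongs to $X^*$.*

*Proof.* Take $x^*\in X^*$. The inequality $p-tq\le h_t(x^*)$ holds at $t=u$ and $t=v$, and both sides are affine in $t$. So it holds at $t=\alpha^*$, where the right side is zero. This proves (a). For (b), apply (a) with $p=f_1(x)$ and $q=f_2(x)$. □

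The algorithm keeps two parameters $\alpha_A,\alpha_B$ and two extreme points $x_A,x_B$. The following abbreviations always refer to the current points:

$$\Delta_i=f_i(x_A)-f_i(x_B)\quad(i=1,2),\qquad y\in\arg\min\{f(x):x\in\{x_A,x_B\}\}.$$

The instruction "try $\alpha$" means: determine $\hat x_\alpha$, and return it if $\hat h_\alpha=0$. Returning a point stops the algorithm. The admissible error is denoted by $\tau$.

**Algorithm** (Clímaco and Cardoso [1])

**Step 0.** Set $\alpha\leftarrow\alpha^0$ and try $\alpha$.

- If $\hat h_{\alpha^0}<0$: set $(\alpha_A,x_A)\leftarrow(\alpha,\hat x_\alpha)$; repeat "$\alpha\leftarrow f(\hat x_\alpha)/k$; try $\alpha$" until $\hat h_\alpha>0$; set $(\alpha_B,x_B)\leftarrow(\alpha,\hat x_\alpha)$.
- If $\hat h_{\alpha^0}>0$: set $(\alpha_B,x_B)\leftarrow(\alpha,\hat x_\alpha)$; set $\alpha\leftarrow f(x_B)$ and try $\alpha$; set $(\alpha_A,x_A)\leftarrow(\alpha,\hat x_\alpha)$.
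- If $\Delta_2=0$, return $x_B$.

**Step 1.** Set $s\leftarrow\Delta_1/\Delta_2$.

- If $s\in\{\alpha_A,\alpha_B\}$, return $y$.¹
- Set $\alpha\leftarrow\min\{s,f(x_A),f(x_B)\}$ and try $\alpha$.
- If $\hat h_\alpha=h_\alpha(x_A)$, return $x_A$.
- If $\hat h_\alpha<0$, set $(\alpha_A,x_A)\leftarrow(\alpha,\hat x_\alpha)$. Otherwise set $(\alpha_B,x_B)\leftarrow(\alpha,\hat x_\alpha)$.

**Step 2.** If $\Delta_2=0$, return $x_B$.

- Set $\varepsilon\leftarrow|f(y)-f_1(x_B)/f_2(x_A)|$.
- If $\varepsilon\le\tau$, return $y$. Otherwise go to Step 1.

¹ In our copy of [1], the listing shows $\notin$ in this test. Lemma 5.1 and the worked example of [1] make clear that $\in$ is meant.

**Theorem** ([1, Theorem 5], with the error guarantee made explicit)

*For all $\alpha^0>0$, $k\ge1$ and $\tau\ge0$, the algorithm stops after finitely many steps. If it stops by the test $\varepsilon\le\tau$, then $0\le f(y)-\alpha^*\le\varepsilon$. In every other case the returned point belongs to $X^*$. In particular, for $\tau=0$ the returned point minimizes $f$ on $X$.*

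*Proof.*

*Step 0.* Each round of the repeat loop starts with $\hat h_\alpha<0$, that is, $f(\hat x_\alpha)<\alpha$. Hence $0\le f(\hat x_\alpha)/k<\alpha$. The parameters therefore decrease strictly within the finite set $\{f(x)/k: x\text{ an extreme point of }X\}$, and the loop ends. In the other branch, the second parameter is $f(x_B)\ge\alpha^*$. By Lemma 1, each branch either returns an optimal point or establishes

$$0\le\alpha_B<\alpha^*<\alpha_A,\qquad x_A\text{ solves }(P_{\alpha_A}),\qquad x_B\text{ solves }(P_{\alpha_B}).\tag{1}$$

*Steps 1 and 2.* Whenever (1) holds, we have $h_{\alpha_B}(x_B)\le h_{\alpha_B}(x_A)$ and $h_{\alpha_A}(x_A)\le h_{\alpha_A}(x_B)$, that is,

$$\alpha_B\Delta_2\le\Delta_1\le\alpha_A\Delta_2.\tag{2}$$

Since $0\le\alpha_B<\alpha_A$, it follows that $\Delta_2\ge0$ and then that $\Delta_1\ge0$.

Step 1 is entered only with $\Delta_2\ne0$, so (2) gives $\alpha_B\le s\le\alpha_A$. Unless its first test stops the algorithm, both inequalities are strict. Also $f\ge\alpha^*>\alpha_B$ on $X$. Thus the new parameter satisfies

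$$\alpha_B<\alpha<\alpha_A,\tag{3}$$

and by Lemma 1 the update preserves (1).

Each new $\alpha$ lies in the open interval $(\alpha_B,\alpha_A)$ and, if the algorithm continues, replaces one of its endpoints. So Step 1 never produces the same $\alpha$ twice. But $\alpha$ is determined by the pair of extreme points $(x_A,x_B)$, and there are finitely many pairs. Hence the algorithm stops.

*The returned point.* Lemma 1 covers the exits with $\hat h_\alpha=0$. The others follow from Lemma 2.

(i) *The tests $\Delta_2=0$ and $s\in\{\alpha_A,\alpha_B\}$.* Equality on the left of (2) says that $x_A$ also solves $(P_{\alpha_B})$, so $x_A\in X^*$ by Lemma 2(b). Likewise, equality on the right gives $x_B\in X^*$. If $\Delta_2=0$, both equalities hold, so $x_B\in X^*$. If $s\in\{\alpha_A,\alpha_B\}$, one of them holds, so $y\in X^*$.

(ii) *The test $\hat h_\alpha=h_\alpha(x_A)$.* As $\alpha\le f(x_A)$, this value is nonnegative, so $\alpha\le\alpha^*$ by Lemma 1. The point $x_A$ solves both $(P_\alpha)$ and $(P_{\alpha_A})$, so $x_A\in X^*$ by Lemma 2(b).

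(iii) *The test $\varepsilon\le\tau$.* For $p=f_1(x_B)$ and $q=f_2(x_A)$ we have

$$p-\alpha_Aq=\hat h_{\alpha_A}-\Delta_1\le\hat h_{\alpha_A},\qquad p-\alpha_Bq=\hat h_{\alpha_B}-\alpha_B\Delta_2\le\hat h_{\alpha_B}.$$

Lemma 2(a) gives $p/q\le\alpha^*\le f(y)$, so $0\le f(y)-\alpha^*\le\varepsilon$. □

## 3. The sharper evaluation of the error

Section 3 of [1] recommends replacing $\varepsilon$ by $\delta=|f(y)-\bar p/\bar q|$, where $(\bar p,\bar q)$ solves

$$\bar p-\alpha_A\bar q=\hat h_{\alpha_A},\qquad \bar p-\alpha_B\bar q=\hat h_{\alpha_B}.$$

The same lemma covers this bound. By (1) and Lemma 1,

$$\bar q=\frac{\hat h_{\alpha_B}-\hat h_{\alpha_A}}{\alpha_A-\alpha_B}>0,$$

so Lemma 2(a) gives $\bar p/\bar q\le\alpha^*\le f(y)$. Only case (iii) of the proof involves $\varepsilon$. The theorem therefore also holds with $\delta$ in place of $\varepsilon$.

Moreover $\delta\le\varepsilon$. Indeed, the inequalities in (iii) show that $f_1(x_B)-tf_2(x_A)\le\bar p-t\bar q$ throughout $[\alpha_B,\alpha_A]$. The right side changes sign on this interval, and evaluating at its root gives $f_1(x_B)/f_2(x_A)\le\bar p/\bar q$.

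## 4. Conclusions

The convergence theorem of [1], with all its stopping rules and both error bounds, follows from Lemmas 1 and 2 and the comparison (2).

The nesting of the images in the $(f_2,f_1)$ plane [1, Theorem 4], on which the original proof is built, can be recovered afterwards. The derivation of $\Delta_1,\Delta_2\ge0$ from (2) applies to solutions of any two programs $(P_t)$ and $(P_{t'})$ with $0\le t<t'$. Applying it to the two inequalities in (3) gives $f_i(x_B)\le f_i(\hat x_\alpha)\le f_i(x_A)$ for $i=1,2$.

Linearity in $x$ served only to ensure that the minima are attained and that the points $\hat x_\alpha$ come from a fixed finite set. The proof therefore also applies to arbitrary functions $f_1\ge0$ and $f_2>0$ on a nonempty finite set $X$, with "point" in place of "extreme point".
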